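\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}

\title{Optimally Robust Preconditioning: The Sensitivity to Noise of Approximate Minimum Volume Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data set can be preconditioned by mapping a small ellipsoid that contains it to the unit ball. Gillis and Vavasis proved that the minimum volume ellipsoid of separable data is insensitive to small noise, and used this to make nonnegative matrix factorization more robust. In this paper, we determine how insensitive a preconditioning can be, with no assumption on the data or on the method. For $n$ points in dimension $r$, consider all maps that return an enclosing ellipsoid whose log-determinant is within $\delta r$ of the optimum. For small $\delta$, and $n$ ranging from linear to exponential in $r$, the best such map amplifies small noise by a factor of order $\sqrt{r\log(n/r)/\delta}$. This is sharp up to constants for the Riemannian distance, and up to logarithmic factors for the condition number. The bound is attained by a Lewis ellipsoid. For fixed $\delta$, this ellipsoid tolerates a relative noise of order $1/\sqrt{r\log(n/r)}$, whereas the minimum volume ellipsoid tolerates only $1/r$. For arbitrary symmetric convex bodies, the best factor is, up to logarithms, $r/\sqrt{\delta}$ for $\delta\le1$ and $r/\delta$ for $1\le\delta\le r$. In particular, a sensitivity independent of the dimension is achievable, but only with exponential distortion.
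\end{abstract}

\section{Introduction}

Many algorithms work well on a round point cloud and badly on a flat one. The usual remedy is to enclose the data in an ellipsoid, and to change coordinates so that this ellipsoid becomes the unit ball. The canonical choice is the ellipsoid of minimum volume~\cite{John}. For example,
\begin{itemize}
\item In near-separable nonnegative matrix factorization (NMF)~\cite{AGKM}, it removes the condition number from the noise level tolerated by the successive projection algorithm (SPA)~\cite{GV}.
\item In statistics, it is dual to the D-optimal design of experiments~\cite{Todd}.
\item In linear programming, approximations of it that vary slowly with the data lead to faster interior-point methods~\cite{LS}.
\end{itemize}
One usually wants the ellipsoid of the clean data and can only compute that of the noisy data. Comparing the two for separable data is the core of the analysis of Gillis and Vavasis~\cite{GV}. They also consider a second preconditioning, prewhitening, and they ask whether their dependence on the dimension is optimal. This suggests a broader question: among all conceivable preconditionings, which one is the most robust, and how much noise does it tolerate?

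\subsection{Preconditioning Rules}

Let $M\in\R^{r\times n}$ have rank $r$ and columns $m_j$, and let $K(M)=\conv\{\pm m_j\}$. A matrix $A\succ0$ is \emph{feasible} for $M$ if the ellipsoid $\mathcal E(A)=\{x \mid x^TAx\le1\}$ contains $K(M)$. The preconditioned data is then $QM$, where $A=Q^TQ$. The minimum volume ellipsoid is given by the solution $\cA^*(M)$ of the semidefinite program (SDP)
\begin{equation}\label{sdp}
\max_{A\succ0}\ \log\det A \quad\text{such that}\quad m_j^TAm_j\le1\ \text{ for all } j .
\end{equation}
By John's theorem~\cite{John,Todd}, a feasible $A$ is optimal if and only if $A^{-1}=\sum_ju_jm_jm_j^T$ for some $u\ge0$ supported on the active constraints. In that case $\sum_ju_j=r$.

\begin{definition}[Rule]
A \emph{rule} is any map $\cA$ that assigns a feasible matrix $\cA(M)$ to every $r$-by-$n$ matrix $M$ of rank $r$. It has \emph{loss} at most $\delta$ if
\[
\log\det\cA(M)\ \ge\ \log\det\cA^*(M)-\delta r\quad\text{for all } M,
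\]
and \emph{distortion} at most $D$ if $\mathcal E(\cA(M))\subseteq D\,K(M)$ for all $M$.
\end{definition}

A rule need not be continuous, computable, or invariant under changes of coordinates. Every deterministic approximate solver for~\eqref{sdp} defines one. Distortion $D$ implies loss at most $2\log D$, so lower bounds stated in terms of the loss also apply to the distortion.

\begin{definition}[Relative Noise]
For $0<\epsilon\le\frac12$, the matrix $\tilde M=M+N$ is an \emph{$\epsilon$-perturbation} of $M$ if every column of $N$ belongs to $\epsilon K(M)$.
\end{definition}

Comparing support functions, an $\epsilon$-perturbation satisfies
\begin{equation}\label{sandwich}
(1-\epsilon)K(M)\ \subseteq\ K(\tilde M)\ \subseteq\ (1+\epsilon)K(M).
\end{equation}
To compare two preconditionings $A$ and $\tilde A$, let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $A^{-1}\tilde A$. The Riemannian distance and the spectral (or Thompson) distance are
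\[
d_F(A,\tilde A)=\Big(\sum_i\log^2\lambda_i\Big)^{1/2}
\quad\text{and}\quad
d_\infty(A,\tilde A)=\max_i|\log\lambda_i|\ \le\ d_F(A,\tilde A).
\]
We write $\omega_F(\cA,\epsilon)$ and $\omega_\infty(\cA,\epsilon)$ for the suprema of these distances between $\cA(M)$ and $\cA(\tilde M)$, over all $M$ and all $\epsilon$-perturbations $\tilde M$ of $M$. Our problem is the following.
\begin{quote}
(Robust Preconditioning) \emph{Given $r$, $n$, $\delta$ and $\epsilon$, find a rule of loss at most $\delta$ that minimizes $\omega_F$, or $\omega_\infty$.}
\end{quote}

\begin{remark}[Condition Number]
If $A=Q^TQ$ and $\tilde A=\tilde Q^T\tilde Q$, then $\log\kappa(\tilde QQ^{-1})\le d_\infty(A,\tilde A)$. Conversely, shrink each ellipsoid until it touches its data. This leaves $\kappa$ unchanged and does not increase the loss. By~\eqref{sandwich}, we then have $\min_i\lambda_i\le(1-\epsilon)^{-2}$ and $\max_i\lambda_i\ge(1+\epsilon)^{-2}$, hence $d_\infty\le2\log\kappa(\tilde QQ^{-1})+3\epsilon$. Bounds on $d_\infty$ are therefore bounds on the condition number, in both directions.
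\end{remark}

\subsection{Known Sensitivity Bounds}

A matrix is separable if $M=W[I_r,H']$, where $W$ is nonsingular, $H'\ge0$, and the columns of $H'$ sum to at most one. Then $\cA^*(M)=(WW^T)^{-1}$, and the following holds.

\begin{theorem}[\cite{GV}, Th.~4]\label{thGV}
If $M$ is separable and the columns of $N$ have Euclidean norm at most $\sigma_{\min}(W)/(8r\sqrt r)$, then $\kappa\big(W^T\cA^*(M+N)W\big)\le40$.
\end{theorem}

Here $K(M)$ contains the ball of radius $\sigma_{\min}(W)/\sqrt r$, so $M+N$ is an $\epsilon$-perturbation with $\epsilon=1/(8r)$. Later papers treat approximate solutions and prewhitening~\cite{GM}, rectangular $W$~\cite{Miz}, and the tightness of the error bound of preconditioned SPA~\cite{BG}. All of them assume separability.

Without separability, upper bounds are known for particular rules. Cohen and Peng~\cite{CP} bound the change of Lewis weights~\cite{Lewis} when the data points are rescaled. Their bound is independent of the dimension for exponents below four, and grows like $\sqrt r$ for larger ones. Lee and Sidford~\cite{LS} bound the Jacobian of these weights. Matveev and Troyanov~\cite{MT} show that the inertia ellipsoid of a convex body amplifies relative perturbations by $\cO(r)$.

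We are not aware of an earlier lower bound that applies to all rules. The closest result concerns selecting a \emph{point} in a convex body. There the Steiner point has the best Lipschitz constant for the Hausdorff distance, of order $\sqrt r$~\cite{PY}.

\subsection{Contribution and Outline of the Paper}

In Section~\ref{secup}, we determine the sensitivity of the SDP~\eqref{sdp} on arbitrary data. We then bound that of the Lewis ellipsoids, a family whose two ends are prewhitening and the SDP. In Section~\ref{seclow}, we prove our main result, which says that no rule does better than this family:
\begin{quote}
[Th.~\ref{thmain}] For $100r\le n\le re^r$, and for $\delta$ and $\epsilon$ below an absolute constant,
\[
\inf_{\cA\text{ of loss}\,\le\,\delta}\ \omega_F(\cA,\epsilon)
=\Theta\left(\min\left\{\epsilon\sqrt{\frac{r\log(n/r)}{\delta}},\ \sqrt{r\epsilon}\right\}\right).
\]
The first term is attained by a Lewis ellipsoid and the second by the SDP. For small $\epsilon$ and $\delta\le c/\log^4r$, the first term is also optimal for $\omega_\infty$, up to a factor $\cO(\log^{5/2}r)$.
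\end{quote}
In Section~\ref{secbody}, we allow large losses and arbitrary symmetric convex bodies. For bodies, we determine the best Lipschitz constant for all $0<\delta\le r$, up to a logarithmic factor (Theorem~\ref{thbody}). A rule with Lipschitz constant $L$ must have distortion $\Omega(e^{cr/L})$, and distortion $L^{\cO(r/L)}$ is achievable for $6\le L\le r$. Table~\ref{tab} lists the consequences for the noise level that can be tolerated.

\begin{table}[ht]
\centering
\caption{Largest relative noise $\epsilon$ for which $\omega_\infty\le1$, with $n\ge4r$.}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|c|}
\hline
Rule & Loss & Tolerated noise & Source\\ \hline
Prewhitening & $\le\log(n/r)$ & $\Theta(1/\sqrt n)$ & Rem.~\ref{remwhite}\\
SDP~\eqref{sdp} & $0$ & $\Theta(1/r)$ & Th.~\ref{thmve}\\
Lewis, $p=\log(n/r)$ & $\le1$ & $\Omega\big(1/\sqrt{r\log(n/r)}\big)$ & Th.~\ref{thlewis}\\ \hline
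Any rule & $\cO(1)$ & $\cO(1/\sqrt r)$ & Th.~\ref{thshear}\\
Any rule, $n\ge2^r$ & $\cO(1)$ & $\cO(1/r)$ & Th.~\ref{thmany}\\ \hline
\end{tabular}
\end{table}

\subsection{Notation}

We assume $r\ge2$. Logarithms are natural, and $c$ and $C$ denote positive absolute constants whose values may change. We write $e_i$ for the unit vectors, $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The distance $d_F$ is the infimum of $\int\|A_t^{-1/2}\dot A_tA_t^{-1/2}\|_F\,dt$ over the paths joining its arguments~\cite[Ch.~6]{Bhatia}.

\section{Preconditioning with Lewis Ellipsoids}\label{secup}

\subsection{Motivation: Sensitivity of the Minimum Volume Ellipsoid}

We first show that Theorem~\ref{thGV} extends to all data, and that on general data the SDP tolerates no more than $\epsilon\approx1/r$.

\begin{theorem}\label{thmve}
We have $\omega_F(\cA^*,\epsilon)\le3\sqrt{r\epsilon}$ and $\omega_\infty(\cA^*,\epsilon)\le\arcosh(1+5r\epsilon)$. If $n\ge4r$, then $\omega_\infty(\cA^*,\epsilon)\ge\frac12\arcosh(1+r\epsilon)$.
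\end{theorem}
\begin{proof}
Let $A=\cA^*(M)$ and $\tilde A=\cA^*(\tilde M)$. John's theorem and~\eqref{sandwich} give
\[
\tr(A^{-1}\tilde A)=\sum_ju_j\,m_j^T\tilde Am_j\le r(1-\epsilon)^{-2}\le r(1+6\epsilon).
\]
In the same way, $\tr(\tilde A^{-1}A)\le r(1+\epsilon)^2\le r(1+3\epsilon)$. Hence $\sum_i(\lambda_i+\lambda_i^{-1}-2)\le9r\epsilon$. Both upper bounds follow, since $\lambda+\lambda^{-1}-2=2\cosh(\log\lambda)-2\ge\log^2\lambda$.

For the lower bound, let $\eta=\arcosh(1+r\epsilon)$. For $w\in\{1,e^\eta\}$, let $F_w$ consist of the vectors $e_j\pm\sqrt{w/(r-1)}\,e_r$ with $j<r$, and let $B_w=\diag(1,\dots,1,1/w)$. Let $M_w$ have the columns $\theta/\sqrt{\theta^TB_w\theta}$ for $\theta\in F_1\cup F_{e^\eta}$, padded with zero columns. Since $\sum_{\theta\in F_w}\theta\theta^T=2B_w^{-1}$, John's theorem gives $\cA^*(M_w)=B_w$.

Passing from $M_1$ to $M_{e^\eta}$ multiplies the two families of columns by $\sqrt{r/(r-1+e^{-\eta})}$ and $\sqrt{(r-1+e^\eta)/r}$. The second factor divided by the first is
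\[
\sqrt{1+2(r-1)(\cosh\eta-1)/r^2}\ \in\ [1,1+\epsilon].
\]
So a multiple of $M_{e^\eta}$ is an $\epsilon$-perturbation of $M_1$. For this pair $\max_i\lambda_i/\min_i\lambda_i=e^\eta$, hence $d_\infty\ge\eta/2$.
\end{proof}

For $\epsilon=1/(8r)$, the upper bound implies Theorem~\ref{thGV}. The lower bound behaves like $\sqrt{r\epsilon}$ as $\epsilon\to0$, so the SDP is not Lipschitz.

\subsection{A Convex Formulation between Prewhitening and the SDP}

Let $\mu$ be a finite measure of total mass $\nu$, and let $m$ be a bounded measurable function with values in $\R^r$ such that $\int mm^Td\mu\succ0$. For $p\ge1$, consider
\begin{equation}\label{lewis}
\min_{A\succ0}\ \frac1p\int(m^TAm)^p\,d\mu-\log\det A .
\end{equation}
The objective is strictly convex, and it tends to infinity at the boundary of the cone and at infinity. So the minimizer exists and is unique. With $\phi=m^TAm$, it is characterized by
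\begin{equation}\label{kkt}
A^{-1}=\int\phi^{p-1}mm^T\,d\mu,\qquad\text{which implies}\qquad\int\phi^p\,d\mu=r .
\end{equation}
By H\"older's inequality,
\begin{equation}\label{holder}
U:=\int\phi^{p-1}\,d\mu\ \le\ r\,(\nu/r)^{1/p}.
\end{equation}
When $\mu$ is the counting measure on the columns of $M$, we denote the minimizer by $\cA_p(M)$. This is Lewis's ellipsoid~\cite{Lewis} for the exponent $2p$. The matrix $\cA_1(M)=(MM^T)^{-1}$ is prewhitening, and the SDP~\eqref{sdp} is the limit as $p\to\infty$. Fast high-precision algorithms for $\cA_p$ are given in~\cite{FLPS}.

\begin{lemma}\label{lemloss}
The map $\cA_p$ is a rule. Its loss is at most $\frac1p\log(n/r)$ and its distortion is at most $\sqrt r\,(n/r)^{1/(2p)}$.
\end{lemma}
\begin{proof}
This is standard. By~\eqref{kkt}, $\phi_j^{p-1}m_jm_j^T\preceq A^{-1}$. Hence $\phi_j^p\le1$ and $A$ is feasible. Also by~\eqref{kkt}, $\tr(\cA^*(M)A^{-1})\le U$, so $\det(\cA^*(M)A^{-1})\le(U/r)^r$. Finally, $v^TA^{-1}v\le U\max_j(v^Tm_j)^2$ for all $v$, that is, $\mathcal E(A)\subseteq\sqrt U K(M)$. Now use~\eqref{holder} with $\nu=n$.
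\end{proof}

\subsection{Upper Bounding the Sensitivity}

As is done for rescalings in~\cite{CP,LS}, we differentiate the optimality condition. Here the points may move in any direction.

\begin{lemma}\label{lemspeed}
Let $m$ depend on a parameter $t$ and be continuously differentiable in $t$ for the uniform norm. Then the solution $A$ of~\eqref{lewis} is continuously differentiable in $t$, and
\[
\|A^{-1/2}\dot AA^{-1/2}\|_F^2\ \le\ 4p\int\phi^{p-1}\,\dot m^TA\dot m\,d\mu .
\]
\end{lemma}
\begin{proof}
The map $(A,m)\mapsto(m^TAm)^{p-1}mm^T$ is continuously differentiable. Its derivative vanishes at $m=0$, so we omit such points from the integrals below. The Hessian of~\eqref{lewis} is positive definite, hence the implicit function theorem applies.

Both sides of the claim are invariant under linear changes of coordinates. We may therefore assume $A=I_r$ at the value of $t$ considered. With $\Delta=\dot A$, differentiating~\eqref{kkt} gives
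\[
-\Delta=\int(p-1)\phi^{p-2}(m^T\Delta m+2m^T\dot m)\,mm^T+\phi^{p-1}(\dot mm^T+m\dot m^T)\,d\mu .
\]
Let $G=I_r+(p-1)mm^T/\phi$, so that $I_r\preceq G\preceq pI_r$. Take the inner product of the last equation with $\Delta$. Using $\|\Delta\|_F^2=\int\phi^{p-1}\|\Delta m\|_2^2\,d\mu$, we obtain
\[
X:=\int\phi^{p-1}(\Delta m)^TG(\Delta m)\,d\mu=-2\int\phi^{p-1}\,\dot m^TG(\Delta m)\,d\mu .
\]
By the Cauchy--Schwarz inequality, $X\le4\int\phi^{p-1}\dot m^TG\dot m\,d\mu$. The claim follows from $\|\Delta\|_F^2\le X$ and $G\preceq pI_r$.
\end{proof}

\begin{theorem}\label{thlewis}
For all $p\ge1$, we have $\omega_F(\cA_p,\epsilon)\le3\epsilon\sqrt{pr}\,(n/r)^{1/(2p)}$. In particular, let $n\ge3r$, $0<\delta\le1$ and $p=\log(n/r)/\delta$. Then $\cA_p$ has loss at most $\delta$ and distortion at most $\sqrt{e^\delta r}$, and
\[
\omega_F(\cA_p,\epsilon)\le5\Lambda\epsilon,\qquad\text{where}\quad\Lambda=\sqrt{\frac{r\log(n/r)}{\delta}} .
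\]
\end{theorem}
\begin{proof}
Let $A_t=\cA_p(M+tN)$ for $0\le t\le1$. By~\eqref{sandwich} and feasibility, each column $v$ of $N$ satisfies $v^TA_tv\le\epsilon^2/(1-t\epsilon)^2$. By Lemma~\ref{lemspeed} and~\eqref{holder}, the length of the path $A_t$ is at most $2\sqrt{pr}\,(n/r)^{1/(2p)}\log\frac1{1-\epsilon}$. Finally, $2\log\frac1{1-\epsilon}\le3\epsilon$ and $3\sqrt e\le5$.
\end{proof}

\begin{remark}[Prewhitening]\label{remwhite}
For $p=1$ the bound is $3\epsilon\sqrt n$. The dependence on $n$ is real: replacing the zero columns of $[I_r,0]$ with $\epsilon e_1$ moves $\cA_1$ by $d_\infty=\log(1+(n-r)\epsilon^2)$.
\end{remark}

\section{Lower Bounds for Arbitrary Rules}\label{seclow}

The example in Theorem~\ref{thmve} does not work against a general rule. It is unstable in one direction only, and a rule can afford to stretch its ellipsoid in a few directions. We need data sets in which a large share of all directions are unstable.

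We will encode a random array of signs in the lengths of the data points. A small loss forces the rule to recover most of the signs, although changing one sign barely changes the data. Comparing neighboring sign patterns is the idea behind Assouad's lemma in statistics~\cite{Assouad}.

\subsection{Cholesky Pivots}

For $A=LL^T$ with $L$ lower triangular, let $\pi_a(A)=L_{aa}^2$. These pivots satisfy $\pi_a(A)\le A_{aa}$ and $\prod_a\pi_a(A)=\det A$. Let $\psi(b)=b-1-\log b\ge0$. Part~(ii) below compares a trace with a determinant, as in~\cite{GV,GM}.

\begin{lemma}\label{lempivot}
\begin{enumerate}[(i)]
\item The vector $\big(\log\pi_a(\tilde A)-\log\pi_a(A)\big)_a$ has Euclidean norm at most $d_F(A,\tilde A)$ and maximum norm at most $d_\infty(A,\tilde A)$.
\item Let $B$ and $Y$ be positive diagonal matrices. Suppose that $m_j^TBm_j=1$ for every nonzero column of $M$, and that $Y$ is a nonnegative combination of the matrices $m_jm_j^T$. If $\cA$ has loss at most $\delta$, then $A=\cA(M)$ satisfies
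\[
\sum_a\psi\big(Y_{aa}\pi_a(A)\big)\ \le\ \delta r+\sum_a\psi(Y_{aa}B_{aa}).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The triangular matrix $L^{-1}\tilde L$ has squared eigenvalues $\pi_a(\tilde A)/\pi_a(A)$ and squared singular values $\lambda_a$. By Weyl's inequalities~\cite{Weyl}, the logarithms of the former are majorized by those of the latter.

(ii) Since $A$ is feasible, $\sum_aY_{aa}\pi_a(A)\le\tr(YA)\le\tr(YB)$. Since $B$ is feasible, $\sum_a\log\pi_a(A)\ge\log\det B-\delta r$. Subtract the second inequality from the first.
\end{proof}

A lower bound at one noise level passes to all smaller ones. For both distances,
\begin{equation}\label{chain}
\omega(\cA,\epsilon)\ \ge\ \frac{\epsilon}{3\epsilon_0}\,\omega(\cA,\epsilon_0)\qquad\text{for }\epsilon\le\epsilon_0\le\tfrac12 .
\end{equation}
To see this, cut the segment from $M$ to an $\epsilon_0$-perturbation into $\lceil2\epsilon_0/\epsilon\rceil$ equal steps. By~\eqref{sandwich}, each step is an $\epsilon$-perturbation.

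\subsection{A Family of Hard Data Sets}

Fix a rule $\cA$ of loss at most $\delta$. Fix integers $k,q\ge1$ and $\ell\ge0$, with $q=2^\ell$ if $\ell\ge1$, and numbers $\xi,\gamma>0$, such that
\begin{equation}\label{param}
2\le\frac{r}{kq(\ell+1)}\le8,\qquad n\ge(8^k+67)r,\qquad\gamma\le\frac16,\qquad\xi^2\ge576(\ell+1)\delta .
\end{equation}

\paragraph{Cells.} Form $kq(\ell+1)$ disjoint pairs of coordinates $i=\{i^+,i^-\}$, called cells. Arrange them in layers $0,\dots,\ell$, each a $q$-by-$k$ array. A vector $x$ with one entry per cell is thus a list of $q$-by-$k$ matrices $x^0,\dots,x^\ell$. Let $B_x$ be the diagonal matrix with entries $1+x_i$ at $i^+$, $1-x_i$ at $i^-$, and $1$ at the coordinates that are in no cell.

For $1\le l\le\ell$, let $H_l$ be the orthogonal $q$-by-$q$ matrix that applies $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ to the $l$th binary digit of the index. These are the stages of the fast Walsh--Hadamard transform. Each has two nonzero entries per row and per column, and all entries of their product are $\pm q^{-1/2}$. An array $z\in\{\pm\xi\}^{q\times k}$ determines $x$ through
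\[
x^\ell=z,\qquad x^l=H_lx^{l-1}\quad(1\le l\le\ell).
\]
We call $z$ \emph{admissible} if $|x_i|\le\gamma/(2\ell+2)$ for every cell $i$.

\paragraph{Tests.} A test is a pair $(T,\beta)$, where $T$ is a set of cells and $\beta\in[-1,1]^T$. Its vectors are all the $\theta\in\R^r$ supported on the cells of $T$ such that
\[
\theta(i^+)^2=\frac{1+\beta_i}{2|T|},\qquad\theta(i^-)^2=\frac{1-\beta_i}{2|T|}\qquad(i\in T).
\]
There are at most $4^{|T|}$ of them, and they satisfy
\begin{equation}\label{value}
\theta^TB_x\theta=1+\frac1{|T|}\sum_{i\in T}\beta_ix_i .
\end{equation}
We use three kinds of tests.
\begin{itemize}
\item \emph{Row tests:} $T$ is a row of layer $0$, and $\beta$ is any element of $\{\pm\gamma\}^T$.
\item \emph{Gate tests:} $\beta$ is plus or minus the coefficient vector of one of the scalar equations in $x^l-H_lx^{l-1}=0$, and $T$ consists of the three cells in that equation.
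\item \emph{Trivial tests:} $T$ is a single cell and $\beta=0$.
\end{itemize}
List the vectors of all these tests, together with the unit vectors of the coordinates that are in no cell. There are at most $r/2$ cells, so the list has at most $q8^k+(128+4)\frac r2+r\le n$ members. For admissible $z$, let $M_z$ have the columns $\theta/\sqrt{\theta^TB_x\theta}$ for $\theta$ in the list, padded with zero columns.

Only the row tests depend on $z$, and they see each entry of $x^0$ damped by the factor $\gamma/k$. The gates collect many small changes in layer $0$ into one large change in layer $\ell$.

\begin{lemma}\label{lemcone}
If $z$ is admissible, then $B_{-x}$ is a nonnegative combination of the matrices $m_jm_j^T$, where the $m_j$ are the columns of $M_z$. In particular, $M_z$ has rank $r$. If $\tilde z$ is also admissible, then $M_{\tilde z}$ is an $\epsilon_0$-perturbation of $M_z$ with
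\[
\epsilon_0=\frac\gamma k\,\max_{g}\|x^0(g,:)-\tilde x^0(g,:)\|_1 .
\]
\end{lemma}
\begin{proof}
Summing $\theta\theta^T$ over the vectors of a test gives a positive multiple of the diagonal matrix with entries $1\pm\beta_i$ at $i^\pm$ for $i\in T$, and zero elsewhere. It therefore suffices to give the tests weights $u\ge0$ such that $\sum u=1$ and $\sum u\beta_i=-x_i$ for each cell $i$, where both sums run over the tests containing $i$.

Let $y^l=-(\ell+1-l)x^l$. Its entries are at most $\gamma/2$ in absolute value. For $l\ge1$ and each equation in $x^l-H_lx^{l-1}=0$, take the corresponding entry of $y^l$. Give its absolute value as weight to the gate test of the same sign, and weight zero to the opposite test. Next, write each row of $y^0$ as a nonnegative combination of the elements of $\{\pm\gamma\}^k$ with total weight $\frac12$, and give these weights to the row tests.

On a layer $l<\ell$, the sums $\sum u\beta_i$ form the matrix $y^l-H_{l+1}^Ty^{l+1}=-x^l$. On layer $\ell$ they form $y^\ell=-x^\ell$. Each cell occurs in at most three equations, so it has received weight at most $\frac12+\frac32\gamma\le1$. Its trivial test supplies the rest.

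For the last claim, the value~\eqref{value} equals one for gate tests and trivial tests. For a row test, its two values $f$ and $\tilde f$ are at least $\frac12$, and $|f-\tilde f|\le\epsilon_0$. The column is multiplied by $(f/\tilde f)^{1/2}$, and
\begin{equation}\label{scale}
\big|(f/\tilde f)^{1/2}-1\big|\ \le\ \frac{|f-\tilde f|}{2\min(f,\tilde f)},
\end{equation}
which is at most $\epsilon_0$.
\end{proof}

For admissible $z$, we say that the cell $i$ is \emph{recovered} if
\[
\big|\log\big((1-x_i)\,\pi_{i^+}(\cA(M_z))\big)\big|\le\xi/2 .
\]

\begin{lemma}\label{lemdecode}
If $z$ is admissible, at most $kq/4$ cells are not recovered. If two admissible arrays $z$ and $\tilde z$ differ at a cell $i$ of layer $\ell$ that is recovered for both, then
\[
\big|\log\pi_{i^+}(\cA(M_z))-\log\pi_{i^+}(\cA(M_{\tilde z}))\big|\ \ge\ \xi .
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lempivot}(ii) with $B=B_x$ and $Y=B_{-x}$. The $H_l$ are orthogonal, so $\sum_ix_i^2=(\ell+1)kq\xi^2$. We also have $\psi(1-t)\le t^2$ for $0\le t\le\frac12$. By~\eqref{param}, the right-hand side in that lemma is at most
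\[
\delta r+2\sum_ix_i^4\ \le\ \frac{kq\xi^2}{72}+\frac{\gamma^2}{2}kq\xi^2\ \le\ \frac{kq\xi^2}{36}.
\]
Admissibility gives $\xi\le\frac1{12}$. A cell that is not recovered therefore contributes at least $\min\psi(e^{\pm\xi/2})\ge\xi^2/9$ to the left-hand side, which proves the first claim. In the second claim, the difference is at least $\log\frac{1+\xi}{1-\xi}-\xi\ge\xi$.
\end{proof}

\subsection{Optimality of the Lewis Ellipsoids}

For the Riemannian distance, one layer is enough.

\begin{lemma}\label{lemone}
Let $1\le k\le r/2$, $n\ge(8^k+67)r$ and $0<24\sqrt\delta\le\xi\le\frac1{12}$. Every rule $\cA$ of loss at most $\delta$ satisfies
\[
\omega_F(\cA,4\xi^2/k)\ge\xi\sqrt{r/(8k)}\qquad\text{and}\qquad\omega_\infty(\cA,4\xi^2/k)\ge\xi .
\]
\end{lemma}
\begin{proof}
Take $\ell=0$, $q=\lfloor r/(2k)\rfloor\ge r/(4k)$ and $\gamma=2\xi$. Then~\eqref{param} holds and every $z$ is admissible. Choose $z$ and a column index $j\le k$ independently and uniformly at random, and obtain $\tilde z$ by negating column $j$ of $z$. By Lemma~\ref{lemcone}, $\epsilon_0=4\xi^2/k$.

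The pairs $(z,j)$ and $(\tilde z,j)$ have the same distribution. For each of them, the expected number of unrecovered cells in column $j$ is at most $q/4$. So for some choice, at least $q/2$ cells of that column are recovered for both arrays. Lemmas~\ref{lemdecode} and~\ref{lempivot}(i) give $d_F\ge\xi\sqrt{q/2}$ and $d_\infty\ge\xi$.
\end{proof}

\begin{theorem}\label{thmain}
There is an absolute constant $c>0$ with the following property. Let $100r\le n\le re^r$ and $0<\delta,\epsilon\le c$, and let $\Lambda=\sqrt{r\log(n/r)/\delta}$. Take the infima below over all rules of loss at most $\delta$.
\begin{enumerate}[(a)]
\item We have
\[
c\min\{\Lambda\epsilon,\sqrt{r\epsilon}\}\ \le\ \inf_{\cA}\omega_F(\cA,\epsilon)\ \le\ 5\min\{\Lambda\epsilon,\sqrt{r\epsilon}\}.
\]
\item If moreover $\delta\le c/\log^4r$ and $\epsilon\le\delta/\sqrt{r\log(n/r)}$, then
\[
\frac{c\,\Lambda\epsilon}{\log^{5/2}r}\ \le\ \inf_{\cA}\omega_\infty(\cA,\epsilon)\ \le\ 5\Lambda\epsilon .
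\]
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are Theorems~\ref{thmve} and~\ref{thlewis}. For the lower bounds, let $k_0=\lfloor\log_8(n/r-67)\rfloor$. Then $1\le k_0\le r/2$ and $c\log(n/r)\le k_0\le\log(n/r)$.

(a) Let $\xi^2=576\max(\delta,\epsilon)$, so that $\xi\le\frac1{12}$ when $c$ is small. Let $k=\min(k_0,\lfloor\xi^2/\epsilon\rfloor)\ge1$. Then $\epsilon\le4\xi^2/k$, and Lemma~\ref{lemone} with~\eqref{chain} gives
\[
\omega_F(\cA,\epsilon)\ \ge\ \frac{\epsilon k}{12\xi^2}\,\xi\sqrt{\frac r{8k}}\ \ge\ \frac{\epsilon\sqrt{rk}}{34\,\xi}.
\]
If $k=\lfloor\xi^2/\epsilon\rfloor$ or $\epsilon\ge\delta$, the right-hand side is at least $c\sqrt{r\epsilon}$. Otherwise $k=k_0$ and $\xi=24\sqrt\delta$, and it is at least $c\Lambda\epsilon$.

(b) Let $k=k_0$, let $\ell\ge0$ be the largest integer with $2k2^\ell(\ell+1)\le r$, and let $q=2^\ell$. Then $r\le8kq(\ell+1)$ and $\ell+1\le\log_2r$. Put
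\[
\xi=24\sqrt{(\ell+1)\delta},\qquad h=\sqrt{2\log(8r)},\qquad\gamma=2(\ell+1)h\xi .
\]
Since $\delta\le c/\log^4r$, we have $\gamma\le\frac16$, and~\eqref{param} holds.

Choose $z$ uniformly at random. Each $x_i$ is a linear combination of independent signs whose squared coefficients sum to $\xi^2$. By Hoeffding's inequality, $z$ fails to be admissible with probability at most $\frac r2\cdot2e^{-h^2/2}=\frac18$. Independently, choose a cell $i$ of layer $\ell$ uniformly at random, and obtain $\tilde z$ by negating $z_i$. The probability that $z$ is inadmissible or that $i$ is not recovered for $z$ is at most $\frac18+\frac14$. The same holds for $\tilde z$. So for some choice, both arrays are admissible and $i$ is recovered for both. Lemmas~\ref{lemdecode} and~\ref{lempivot}(i) give $d_\infty(\cA(M_z),\cA(M_{\tilde z}))\ge\xi$.

The matrices $x^0$ and $\tilde x^0$ differ in one entry of each row, by $2\xi/\sqrt q$. By Lemma~\ref{lemcone}, the noise level is $\epsilon_0=2\gamma\xi/(k\sqrt q)$. It satisfies $\frac12\ge\epsilon_0\ge\delta/\sqrt{kr}\ge\epsilon$. By~\eqref{chain},
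\[
\frac{\omega_\infty(\cA,\epsilon)}{\epsilon}\ \ge\ \frac{k\sqrt q}{6\gamma}\ \ge\ \frac{c}{(\ell+1)^2h}\sqrt{\frac{kr}{\delta}}\ \ge\ \frac{c\,\Lambda}{\log^{5/2}r}. \qedhere
\]
\end{proof}

\begin{remark}[Nonnegative Data and Rescaling Noise]
The lower bounds use only positive rescalings of a fixed list of vectors. In hyperspectral imaging, this is a change of illumination. They also hold for rules defined only on nonnegative matrices. Indeed, after sign changes the list lies in an open half-space, hence in a simplicial cone. Mapping that cone to the orthant preserves losses, noise levels and distances.
\end{remark}

\subsection{Optimality of the SDP for Exponentially Many Points}

The advantage of $\cA_p$ over the SDP in Table~\ref{tab} disappears when $\log n\approx r$. From that point on, the SDP is optimal among rules of bounded loss at every noise level above $1/r$, up to an additive constant in $d_\infty$.

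\begin{theorem}\label{thmany}
If $n\ge2^r$, every rule $\cA$ of loss at most $\delta$ satisfies
\[
\omega_\infty(\cA,\epsilon)\ \ge\ \log\big(1+(r-1)\epsilon\big)-6\delta-2,
\]
whereas $\omega_\infty(\cA^*,\epsilon)\le\log(2+10r\epsilon)$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thmve}. Form $k=\lfloor r/2\rfloor$ cells and let $R=1+2k\epsilon$. For $z\in\{+,-\}^k$, let $B_z$ be diagonal, with entry $R$ at the coordinates $i^{z_i}$ and $1$ elsewhere. List the $4^k$ vectors supported on the cells that have exactly one nonzero entry, equal to $\pm1$, in each cell. Add $e_r$ if $r$ is odd, taking it to be the coordinate in no cell. Let $M_z$ have the columns $\theta/\sqrt{\theta^TB_z\theta}$, padded with zero columns.

On the $4^k$ vectors, $\theta^TB_z\theta$ is at least $k$, and it changes by $R-1$ when one $z_i$ is flipped. By~\eqref{scale}, a flip is an $\epsilon$-perturbation.

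Draw $\theta$ as follows, independently in each cell: pick $i^{z_i}$ with probability $1/(1+R)$ and the other coordinate otherwise, and give it a random sign. Then $\mathbb E\,\theta\theta^T=\frac R{1+R}B_z^{-1}$ on the cells. So Lemma~\ref{lempivot}(ii) applies with $B=B_z$ and $Y=B_z^{-1}$. For $b_i(z)=\pi_{i^+}(\cA(M_z))/(B_z)_{i^+i^+}$, it gives $\sum_i\psi(b_i(z))\le\delta r\le3\delta k$.

Averaging over $z$ and $i$, we find $z$ and $\tilde z$ that differ only at some $i$ and satisfy $\psi(b_i(z))+\psi(b_i(\tilde z))\le6\delta$. Since $|\log b|\le\psi(b)+1$, the logarithms of the two pivots at $i^+$ differ by at least $\log R-6\delta-2$. Conclude with Lemma~\ref{lempivot}(i).
\end{proof}

\section{Large Losses and Arbitrary Convex Bodies}\label{secbody}

The arguments above say nothing once the loss exceeds $\log r$, because a single ellipsoid then serves the whole family of data sets. We now show that instability persists for much larger losses.

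We also consider rules \emph{on bodies}. Such a rule assigns an enclosing ellipsoid $\mathcal E(\cA(K))$ to every origin-symmetric convex body $K\subset\R^r$. Loss and distortion are defined as before. Let
\[
\rho(K,\tilde K)=\min\{t\ge0\mid e^{-t}K\subseteq\tilde K\subseteq e^tK\}.
\]
The rule is \emph{$L$-Lipschitz} if $d_\infty(\cA(K),\cA(\tilde K))\le L\,\rho(K,\tilde K)$ for all $K$ and $\tilde K$.

\subsection{Averaging over Triangular Matrices}

Averaging a map over a group of symmetries is a classical device~\cite{BL,PY}. The group of all invertible matrices has no invariant mean, but the triangular subgroup does, and it is large enough for our purpose.

\begin{lemma}\label{lemavg}
Let $\cA$ be a rule of loss at most $\delta$ on matrices (resp.\ an $L$-Lipschitz rule of loss at most $\delta$ on bodies). Let $X_0=[I_r,0]$ (resp.\ the Euclidean unit ball). There is a rule $\cB$ of loss at most $\delta$, with $\omega_\infty(\cB,\cdot)\le\omega_\infty(\cA,\cdot)$ (resp.\ $L$-Lipschitz), such that
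\begin{enumerate}[(i)]
\item $\cB(TX)=T^{-T}\cB(X)T^{-1}$ for all inputs $X$ and all invertible upper triangular $T$;
\item $\cB(X_0)=\diag(a)$, and there is a set $J$ of at least $r/(4\delta+2)$ indices with $a_i/a_j\ge1/e$ for all $i,j\in J$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each input, the feasible matrices of loss at most $\delta$ form a compact convex set. A bound $d_\infty(A,\tilde A)\le w$ means $e^{-w}A\preceq\tilde A\preceq e^wA$, which is a closed convex condition. The rules with the required loss and sensitivity therefore form a nonempty convex set, which is compact for pointwise convergence.

This set is preserved by the continuous affine maps $\cB\mapsto T^T\cB(T\,\cdot)T$. In the matrix case it is also preserved by sign changes of the columns, which commute with these maps. The resulting group is solvable, hence amenable. An amenable group of continuous affine maps of a nonempty compact convex set has a common fixed point~\cite{Day}. This gives~(i).

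Taking for $T$ the diagonal sign matrices shows that $\cB(X_0)$ is diagonal. The optimal matrix for $X_0$ is $I_r$, so $a_i\le1$ and $\sum_i\log(1/a_i)\le\delta r$. At least $r/2$ of the numbers $\log(1/a_i)$ lie in $[0,2\delta]$. Cover this interval with at most $2\delta+1$ intervals of length one, and let $J$ correspond to the one containing the most numbers.
\end{proof}

\begin{theorem}\label{thshear}
If $n\ge r\ge4\delta+2$, every rule $\cA$ of loss at most $\delta$ satisfies
\[
\omega_\infty(\cA,\epsilon)\ \ge\ \log\Big(1+\tau+\frac{\tau^2}2\Big),\qquad\text{where}\quad\tau=\frac{\epsilon}{\sqrt e}\sqrt{\frac r{4\delta+2}-1}.
\]
\end{theorem}
\begin{proof}
Take $\cB$ and $J$ from Lemma~\ref{lemavg}, and let $\Gamma=\diag(a)$ and $i=\min J$. The matrix $T=I_r+\epsilon\sum_{j\in J\setminus\{i\}}e_ie_j^T$ is upper triangular, and $TX_0$ is an $\epsilon$-perturbation of $X_0$. The eigenvalues of $\cB(TX_0)^{-1}\cB(X_0)$ are the squared singular values of $\Gamma^{1/2}T\Gamma^{-1/2}=I_r+e_iv^T$, where $v\perp e_i$ and $t=\|v\|_2\ge\tau$. The largest one is $1+t^2/2+t\sqrt{1+t^2/4}$.
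\end{proof}

Thus, for every rule whose distortion is polynomial in $r$, a noise of one percent can change the matrix $A$ by a factor $\Omega(r/\log r)$ in some direction. This already happens for $n=r$. When $n$ is polynomial in $r$ and $r$ is large, Theorem~\ref{thshear} also extends Theorem~\ref{thmain}(b) to all $\delta\le1$, up to logarithmic factors.

\subsection{Lower Bounding the Lipschitz Constant on Bodies}

We use a linearization theorem that goes back to Lindenstrauss~\cite[Th.~7.2]{BL}. Let $\Phi$ be a Lipschitz map from a Banach space to a finite-dimensional normed space, and suppose that $\Phi$ is linear on a closed subspace. Then some linear map agrees with $\Phi$ on that subspace and has norm at most the Lipschitz constant of $\Phi$.

\begin{lemma}\label{lembodylow}
An $L$-Lipschitz rule on bodies with loss at most $\delta$ has $L\ge r/(24\delta+12)$.
\end{lemma}
\begin{proof}
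Take $\cB$, $\Gamma=\diag(a)$ and $J$ from Lemma~\ref{lemavg}, and let $s=|J|$. For a continuous function $f$ on the unit sphere, let $K_f=\conv\{\pm e^{-f(\theta)/2}\theta\mid\|\theta\|_2=1\}$. Then $\rho(K_f,K_{f'})\le\frac12\|f-f'\|_\infty$. Define
\[
\Phi(f)=\lim\ \frac1t\Big(\Gamma^{-1/2}\cB(K_{tf})\Gamma^{-1/2}-I_r\Big),
\]
where the limit is taken along a fixed free ultrafilter on $t=1,\frac12,\frac13,\dots$. We have
\[
\big\|\Gamma^{-1/2}\big(\cB(K_{tf})-\cB(K_{tf'})\big)\Gamma^{-1/2}\big\|_2\le\big(e^{Lt\|f-f'\|_\infty/2}-1\big)e^{Lt\|f'\|_\infty/2}.
\]
Hence $\Phi$ is well defined, and it is $\frac L2$-Lipschitz from the uniform norm to the spectral norm.

Every quadratic form can be written uniquely as $f(\theta)=2\theta^TR\theta$ with $R$ upper triangular. Comparing radial functions gives $\rho\big(K_{tf},(I_r+tR)^{-1}X_0\big)=\cO(t^2)$. By Lemma~\ref{lemavg}(i),
\[
\Phi(f)=\Gamma^{-1/2}(R^T\Gamma+\Gamma R)\Gamma^{-1/2}.
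\]
So $\Phi$ is linear on the quadratic forms. Let $\Psi$ be a linear map of norm at most $L/2$, with values in the symmetric matrices, that agrees with $\Phi$ on them. For $i<j$ in $J$,
\begin{equation}\label{entry}
\Psi(\theta_i\theta_j)_{ij}=\Psi(\theta_i\theta_j)_{ji}=\tfrac12\sqrt{a_i/a_j}\ \ge\ \frac1{2\sqrt e}.
\end{equation}

Let $g$ be a standard Gaussian vector in $\R^J$, and let $\theta_J$ be the restriction of $\theta$ to $J$. Put
\[
f_g(\theta)=\|\theta_J\|_2^2\,\cos\big(g^T\theta_J/\|\theta_J\|_2\big),
\]
with value zero where $\theta_J=0$. This function is continuous, is bounded by one, and depends continuously on $g$ in the uniform norm. Differentiating $\mathbb E\cos(g^Tu)=e^{-\|u\|_2^2/2}$ twice gives $\mathbb E[g_ig_jf_g]=-e^{-1/2}\theta_i\theta_j$ for $i\ne j$. Apply $\Psi$ and use~\eqref{entry}:
\[
\frac{s(s-1)}{2e}\ \le\ \Big|\mathbb E\sum_{i\ne j}g_ig_j\Psi(f_g)_{ij}\Big|\ \le\ \mathbb E\big[2\|g\|_2^2\,\|\Psi(f_g)\|_2\big]\ \le\ sL .
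\]
Lemma~\ref{lemavg}(i) for scalar matrices $T$ gives $L\ge2$. Hence $s\le2eL+1\le6L$, while $s\ge r/(4\delta+2)$.
\end{proof}

\subsection{The Trade-Off between Loss and Sensitivity}

For small losses, we apply~\eqref{lewis} to the uniform measure on the body. Positions of this kind are studied in~\cite{BR}.

\begin{lemma}\label{lembodyup}
For every $p\ge r$, there is a $4\sqrt{pr}$-Lipschitz rule on bodies with loss at most $\frac rp\big(2+\log\frac{2p}r\big)$. For $p=r$, its distortion is at most $\sqrt{8r}$. This also holds for $r=1$.
\end{lemma}
\begin{proof}
Let $t=r/(2p)\le\frac12$. Let $\mu$ be uniform on $K$ with total mass $\nu=rt^{-r}(1-t)^{-2p}$, let $m(x)=x$, and let $A$ solve~\eqref{lewis}. For $x_0\in K$, the subset $(1-t)x_0+tK$ of $K$ has mass $\nu t^r$ and centroid $(1-t)x_0$. By Jensen's inequality and~\eqref{kkt},
\[
r\ \ge\ \nu t^r(1-t)^{2p}\phi(x_0)^p=r\,\phi(x_0)^p .
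\]
So $A$ is feasible. As in Lemma~\ref{lemloss}, the loss is at most $\log(U/r)$ and the distortion at most $\sqrt U$. Both bounds follow from $U/r\le(2p/r)^{r/p}(1-t)^{-2}$.

Let $\varrho$ be the radial function of $K$. In polar coordinates, the integral in~\eqref{lewis} equals $\int(\theta^TA\theta)^pw(\theta)\,d\theta$ over the sphere, where $w$ is a constant multiple of $\varrho^{r+2p}/\int\varrho^r$. For a second body at distance $\rho$, we have $|\log(\tilde w/w)|\le(2r+2p)\rho\le4p\rho$.

Apply Lemma~\ref{lemspeed} on the sphere to $m_s(\theta)=(w^{1-s}\tilde w^s)^{1/(2p)}\theta$ for $0\le s\le1$. At each point, $\dot m$ is $m$ times a scalar of absolute value at most $2\rho$. The squared speed is therefore at most $16p\rho^2\int\phi^p=16pr\rho^2$.
\end{proof}

For large losses, we treat blocks of $k$ coordinates separately and give them very different scales. The resulting bound has the same form as the one for block reduction of lattices~\cite{Schnorr}. The proof is in Appendix~\ref{app}.

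\begin{lemma}\label{lemblock}
For every integer $1\le k\le r$, there is a $(4k+2)$-Lipschitz rule on bodies with distortion at most $(2k)^{Cr/k}$.
\end{lemma}

\begin{theorem}\label{thbody}
Let $L(r,\delta)$ be the infimum of the Lipschitz constants of the rules on bodies with loss at most $\delta$. Then
\begin{align*}
c\,\frac r{\sqrt\delta}\ &\le\ L(r,\delta)\ \le\ C\,\frac r{\sqrt\delta}\sqrt{\log\frac2\delta}&&\text{for }0<\delta\le1,\\
c\,\frac r\delta\ &\le\ L(r,\delta)\ \le\ C\,\frac r\delta\,\log\frac{2r}\delta&&\text{for }1\le\delta\le r .
\end{align*}
For each fixed $L\ge6$, the least distortion of an $L$-Lipschitz rule is $e^{\Theta(r)}$ as $r\to\infty$.
\end{theorem}
\begin{proof}
For $\delta\ge288^{-2}$, the lower bounds follow from Lemma~\ref{lembodylow}. For smaller $\delta$, note that an $L$-Lipschitz rule on bodies gives the rule $M\mapsto\cA(K(M))$ for every $n$. By~\eqref{sandwich}, that rule has $\omega_\infty\le2L\epsilon$. Lemma~\ref{lemone} with $k=\lfloor r/2\rfloor$ and $\xi=24\sqrt\delta$ then gives $L\ge k/(8\xi)$.

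The first upper bound is Lemma~\ref{lembodyup} with $p=Cr\log(2/\delta)/\delta$. For the second, let $k=\lceil C(r/\delta)\log(2r/\delta)\rceil$ with $C$ large. If $k\le r$, the rule of Lemma~\ref{lemblock} has loss at most $\delta$. If $k>r$, the rule for $\delta=1$ has Lipschitz constant $\cO(r)=\cO(k)$. The last claim follows from Lemma~\ref{lembodylow} and from Lemma~\ref{lemblock} with $k=1$.
\end{proof}

\section{Conclusion and Further Work}

We have determined how much a preconditioning must amplify noise, in terms of the dimension, the number of points and the accuracy to which it solves the minimum volume ellipsoid problem. For data sets of polynomial size, a Lewis ellipsoid tolerates nearly $\sqrt r$ times more noise than the SDP, and no rule of bounded loss improves on it by more than $\cO(\sqrt{\log r})$. For data sets of exponential size, the noise level $1/r$ of the SDP is optimal. No rule of subexponential distortion has a sensitivity independent of the dimension.

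These are worst-case results about the preconditioning itself. The example in Theorem~\ref{thmve} is not separable, so it does not limit the noise under which SPA recovers the columns of a separable matrix.

Some gaps remain. We do not know whether the logarithmic factors in Theorems~\ref{thmain}(b) and~\ref{thbody} can be removed. For constant loss and $n$ between polynomial and exponential, we have determined the best Riemannian sensitivity but not the best spectral one. It would also be useful to test intermediate values of $p$ on hyperspectral images.

\appendix

\section{Proof for Lemma~\ref{lemblock}}\label{app}

We identify a body $K$ with its norm $\|\cdot\|$, and the output of a rule with a Euclidean norm $|\cdot|$. Feasibility and distortion $D$ mean that $|x|\le\|x\|\le D|x|$ for all $x$. In dimension $s$, let $|x|_0^2=x^TA_0x$ be given by Lemma~\ref{lembodyup} with $p=s$. This rule is $4s$-Lipschitz and has distortion at most $\sqrt{8s}$.

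\begin{proof}
We define the rule by recursion on the dimension $s$. For $s\le k$, we use $|\cdot|_0$. For $s>k$, let $V$ be the span of the first $\lfloor s/2\rfloor$ unit vectors. Apply the lower-dimensional rules to the restriction of $\|\cdot\|$ to $V$ and to the quotient norm on $\R^s/V$. Call the results $|\cdot|_1$ and $|\cdot|_2$. Let $D_1$ and $D_2$ be the distortion bounds of these two rules, and let $L'$ bound both Lipschitz constants. Restricting and taking quotients do not increase $\rho$.

Let $P$ be the projection onto $V$ that is orthogonal for $|\cdot|_0$, and define
\[
|x|^2=\alpha^2|Px|_1^2+\tfrac12|x+V|_2^2,\qquad\alpha=\frac1{32s^{5/2}D_2}.
\]

\emph{Distortion.} We have $|Px|_1\le\|Px\|\le\sqrt{8s}\,\|x\|$ and $|x+V|_2\le\|x\|$. Since $8s\alpha^2\le\frac12$, this gives $|x|\le\|x\|$. For $y=x-Px$,
\begin{equation}\label{quot}
|y|_0=\min_{v\in V}|x-v|_0\ \le\ \min_{v\in V}\|x-v\|\ \le\ D_2|x+V|_2\ \le\ \sqrt2D_2|x| .
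\end{equation}
Therefore
\[
\|x\|\le\|Px\|+\|y\|\le\big(D_1/\alpha+4\sqrt sD_2\big)|x|\le36s^{5/2}D_1D_2\,|x| .
\]

\emph{Sensitivity.} Consider a second body at distance $\rho\le1$, and mark its objects with a tilde. Let $\eta=4s\rho$, so that $d_\infty(A_0,\tilde A_0)\le\eta$. The vector $u=(\tilde P-P)x=\tilde Py$ lies in $V$, so $u^TA_0y=0$. Hence
\[
e^{-\eta}|u|_0^2\ \le\ u^T\tilde A_0u=u^T\tilde A_0y=u^T(\tilde A_0-A_0)y\ \le\ (e^\eta-1)|u|_0|y|_0 .
\]
With~\eqref{quot}, this gives
\[
\alpha|u|_1\ \le\ \alpha\sqrt{8s}\,|u|_0\ \le\ \Big(\frac\rho{2s}+\cO(\rho^2)\Big)|x|,
\]
where the implied constant depends only on $s$. The norm that the rule assigns to $x$ for the second body is at most
\[
e^{L'\rho/2}\Big(\alpha^2|Px+u|_1^2+\tfrac12|x+V|_2^2\Big)^{1/2}\ \le\ e^{L'\rho/2}\big(|x|+\alpha|u|_1\big).
\]
The same holds with the two bodies exchanged, so $d_\infty\le(L'+1/s)\rho+\cO(\rho^2)$.

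Any two norms $\|\cdot\|$ and $\|\cdot\|'$ at distance $\rho$ are joined by the path $\max(e^{-t}\|\cdot\|,e^{t-\rho}\|\cdot\|')$ for $0\le t\le\rho$, which is $1$-Lipschitz in $t$. Subdividing this path removes the quadratic term. The rule is therefore $(L'+1/s)$-Lipschitz.

\emph{Unrolling the recursion.} Each step starts from a dimension $s\ge2$ and leads to dimensions at most $2s/3$. Along any branch, the terms $1/s$ thus sum to at most $\frac32$, and the Lipschitz constant is at most $4k+2$. Let $h=\lceil\log_2(r/k)\rceil$. The recursion has depth at most $h$, and at depth $h-j$ there are at most $2^{h-j}$ spaces, each of dimension at most $2^jk$. The distortion $D$ therefore satisfies
\[
\log D\ \le\ \sum_{j=0}^h2^{h-j}\log\big(36(2^jk)^{5/2}\big)\ \le\ C\,\frac rk\log(2k). \qedhere
\]
\end{proof}

\end{document}
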